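# A Short Proof of Exact Batch Simulation for Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning algorithms use their episodes only through aggregate counts. Zhang, Xue and Zheng (2026) showed that these counts can be simulated exactly, up to a data-dependent update boundary, by multinomial sampling followed by logarithmically many hypergeometric splits. We give a short, self-contained proof of their adaptive simulation theorem and of the two theorems on which it rests. One cancellation of multinomial coefficients shows that splitting a sampled batch produces two independent sampled batches. A call of the adaptive algorithm is therefore equivalent to two shorter calls in succession, and by induction to episode-by-episode simulation. The proof does not count trajectory sequences or condition on the history of the search.

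## 1 Introduction

Reinforcement learning (RL) in a tabular Markov decision process (MDP) is often organized in batches. The learner keeps its policy fixed, accumulates visit and transition counts, and updates when a count reaches a threshold. A simulator for such a learner has to supply only the counts, which together form the *Markov flow* of the batch.

Zhang, Xue and Zheng (2026), cited below as ZXZ, built a simulator on this observation. It draws the flow of $m$ episodes at once and then finds the first update boundary by repeatedly splitting that flow. Their main theorem states that the output has exactly the law produced by conventional, episode-by-episode simulation. Their proof describes the labeled trajectories conditionally on their flow, derives the splitting rule from that description through five lemmas, and carries the description through the search. The algorithm itself never handles a labeled trajectory, which suggests a question:

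<div align="center"><i>Can exactness be proved from the sampling rules alone, without describing the trajectories behind a flow?</i></div>

We show that it can. The algorithms and the theorems are those of ZXZ, and the contribution of this paper is the proof.

**Exact direct batch simulation and splitting.** Lemma B.1 shows that the two children of a sampled flow are independent sampled flows. Adding the children proves that direct sampling is exact (Theorem 3.1). Conditioning on their sum proves that a split is correct (Theorem 3.2).

**Exact adaptive batch simulation.** The same lemma allows the two children to serve as the candidates of two independent calls of the algorithm. An induction on the candidate size then proves the main theorem (Theorem 3.3), under the original hypotheses and with all of the original conclusions.

**Technical novelty.** The identity behind Lemma B.1 is classical for a single multinomial vector. We apply it to the two *samplers*, whose probabilities are products by construction, before anything is known about the law of the true counts. That law then follows without enumeration. For the search, we make the first split before testing the trigger, so that the children are still independent when the induction hypothesis is applied. Appendix A discusses the earlier ideas we use.

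## 2 Problem Formulation

**Finite-horizon tabular Markov decision process.** Fix finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial law $\nu$, and transition kernels $P_1,\dots,P_H$. An episode under a Markov policy $\pi$ is generated by

$$
X_1\sim\nu,\qquad A_h\sim\pi_h(\cdot\mid X_h),\qquad X_{h+1}\sim P_h(\cdot\mid X_h,A_h),\qquad h=1,\dots,H.
$$

Rewards are deterministic and play no role. Probabilities may vanish, so deterministic policies are included.

**Markov-flow counts.** For a collection of $n$ episodes, let $N_h(s)$, $C_h(s,a)$ and $E_h(s,a,s')$ count those with $X_h=s$, with $(X_h,A_h)=(s,a)$, and with $(X_h,A_h,X_{h+1})=(s,a,s')$, respectively. The Markov flow of the collection is the array $f=(N_1,C,E)$. The later state counts are given by

$$
N_{h+1}(s')=\sum_{s,a}E_h(s,a,s').\tag{1}
$$

We divide such an array into *rows* $f_v$. Each row has an *inflow* and a probability vector $p_v$:

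| Row $f_v$ | Inflow | $p_v$ |
|---|---|---|
| $N_1(\cdot)$ | $n$ | $\nu$ |
| $C_h(s,\cdot)$ | $N_h(s)$ | $\pi_h(\cdot\mid s)$ |
| $E_h(s,a,\cdot)$ | $C_h(s,a)$ | $P_h(\cdot\mid s,a)$ |

Order the rows by layers $N_1,C_1,E_1,\dots,C_H,E_H$, in any fixed order within a layer. Every inflow after the first is then a sum of entries of earlier layers.

A *flow of size $n$* is any nonnegative integer array of this shape in which each row sums to its inflow, with $N_{h+1}$ defined by (1). Arrays are added and compared entrywise. The defining equations are linear in $(n,f)$, so flows of sizes $\ell$ and $r$ add to a flow of size $\ell+r$.

**Adaptive boundaries and boundary compatibility condition.** A learner state $Z$ determines a policy $\pi(Z)$. Let $G_j$ be the flow of the first $j$ episodes in an i.i.d. sequence under this policy, with $G_0=0$. A trigger $g(Z,\cdot)$ with values in $\{0,1\}$ is *prefix monotone* if $g(Z,G_j)$ is nondecreasing in $j\ge1$ along every possible episode sequence. The first boundary is

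$$
\tau=\inf\{j\ge1:g(Z,G_j)=1\},\qquad \inf\emptyset=\infty.
$$

The *boundary compatibility condition* has two parts. First, the updated learner state is a function $U(Z,G_\tau)$. Second, deferring the update to the end of episode $\tau$ changes no action or accumulator contribution in that episode. Under this condition, conventional simulation amounts to running $\tau$ complete episodes under $\pi(Z)$ and restarting from $U(Z,G_\tau)$.

## 3 Exactness of the Fast Simulation Framework

This section states the procedures of ZXZ in row notation. Theorems 3.1, 3.2 and 3.3 below are their Theorems 3.1, 3.3 and 3.5. Every draw uses fresh randomness.

### 3.1 Direct Batch Simulation

**Forward Markov-flow sampling.** To sample a flow of size $n$, fill in the rows in order. Draw row $v$ from $\operatorname{Multinomial}(k,p_v)$, where $k$ is its inflow. Write $q_n$ for the law of the result.

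**Theorem 3.1 (Direct sampling).** *For every $m\ge0$, the flow $G_m$ has law $q_m$.*

The proof is in Appendix B. *Direct batch simulation* means either forward sampling or aggregating $m$ independent episodes. By the theorem, the two methods give the same law.

### 3.2 Adaptive Batch Simulation

**Multivariate-hypergeometric splitting.** Let $\operatorname{MHG}(b,k)$ be the law of the category counts in $k$ draws without replacement from a population with category counts $b$.

To *split* a flow $f$ of size $\ell+r$ into sizes $\ell,r\ge0$, fill in the rows of a left child $x$ in order. Draw $x_v$ from $\operatorname{MHG}(f_v,k)$, where $k$ is the inflow of row $v$ in $x$, starting with $k=\ell$. The right child is $f-x$.

**Theorem 3.2 (Correctness of a split).** *Let $0\le\ell\le m$, and let $(F^L,F^R)$ be obtained by splitting $G_m$ into sizes $\ell$ and $m-\ell$. Conditionally on $G_m$, the pairs $(F^L,F^R)$ and $(G_\ell,G_m-G_\ell)$ have the same law.*

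The proof is in Appendix C.

**Binary search for the first boundary.** For the induction, we let the search start from a previously accepted flow $u$, and we have it report the outcome of its first test. The algorithm of ZXZ is the case $u=0$.

> **Algorithm 1.** $\mathsf{Fast}_m(u)$, for a learner state $Z$ and a candidate size $m\ge1$.
>
> 1. Draw a candidate $F_m$ of size $m$ by direct batch simulation under $\pi(Z)$.
> 2. If $g(Z,u+F_m)=0$, return $(0,\,u+F_m)$.
> 3. Set $(F^{\rm pre},F,n)\gets(u,F_m,m)$.
> 4. While $n>1$:
>    - Split $F$ into $F^L$ and $F^R$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
>    - If $g(Z,F^{\rm pre}+F^L)=1$, set $(F,n)\gets(F^L,\lfloor n/2\rfloor)$.
>    - Otherwise, set $(F^{\rm pre},F,n)\gets(F^{\rm pre}+F^L,F^R,\lceil n/2\rceil)$.
> 5. Return $(1,\,F^{\rm pre}+F)$.

In *repeated use*, the first call has $u=0$. After an output $(1,w)$, the next call has learner state $U(Z,w)$ and $u=0$. After an output $(0,w)$, it has the same $Z$ and $u=w$. The next candidate size, and the decision to end the run, may be any function of the earlier outputs. This includes the rule of ZXZ, which takes $m$ to be the remaining episode budget.

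**Theorem 3.3 (Exact adaptive batch simulation).** *Fix $Z$ and a prefix-monotone trigger $g$, and let the policy be $\pi(Z)$ up to the first boundary. The output $(g(Z,F_m),\widetilde G)$ of $\mathsf{Fast}_m(0)$ satisfies*

$$
\bigl(g(Z,F_m),\widetilde G\bigr)\overset d=\bigl(\mathbb I\{\tau\le m\},G_{\tau\wedge m}\bigr),
$$

*and at most $\lceil\log_2m\rceil$ splits are made. Under the boundary compatibility condition, the sequence of post-boundary learner states has the same joint law under repeated use of Algorithm 1 as under conventional simulation.*

The proof is in Appendix D.

## 4 Comparison with the Original Proof

The table lists what each argument has to establish. Ours relies on no earlier result beyond the multinomial and hypergeometric mass functions.

| Statement | ZXZ, Appendices C–E | This paper |
|---|---|---|
| Direct sampling | Induction over the horizon, passing between labeled and aggregate histories | One cancellation (Lemma B.1), then addition of the children |
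| Correctness of a split | Conditional uniformity, a labeling representation, three hypergeometric lemmas, and a second induction over the horizon | Conditioning on the sum in Lemma B.1 |
| Law of the search output | A uniformity invariant given the revealed history, and an invariant locating the boundary | One induction on $m$, with three cases |

The bound on the number of splits and the passage to successive boundaries are short in both proofs, and our arguments for them are essentially those of ZXZ.

## 5 Conclusion

All three exactness theorems follow from the fact that splitting a forward sample gives two independent forward samples. Dependence between steps of the MDP causes no difficulty, because it enters only through the inflows, and inflows are additive. The procedures are unchanged, so the cost bounds and applications of ZXZ apply as stated.

---

Appendix A reviews earlier work. Appendix B proves the splitting lemma and Theorem 3.1. Appendices C and D prove Theorems 3.2 and 3.3.

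## A Related Work

**Simulation with aggregate counts.** The closest work is ZXZ, which contains the only earlier proof of Theorem 3.3 that we know. Laws of count tables are studied in collective graphical models (Sheldon and Dietterich, 2011). Nguyen et al. (2017) express the law of the state, action and transition counts of a population through the number of compatible trajectory sequences, and use it for sampling-based planning. Formula (2) below is thus a known expression for the law of $G_n$. We use it only as the probability of an output of the forward sampler, for which it is immediate.

**Thinning.** It is classical that a hypergeometric draw separates a multinomial vector into two independent multinomial vectors. Neufeld et al. (2023, Theorem 1 and Table 2), building on Joe (1996), treat this as an instance of thinning a convolution-closed family. Danielewska and Kołodziejek (2026, Proposition 4.2 and Theorem 4.4) obtain a ratio of the form (3), with a sequential hypergeometric factorization, for counts of independent sets in a decomposable graph. Lemma B.1 is the counterpart for Markov flows. The general thinning theorem takes convolution closure and the conditional law as inputs, whereas here both are deduced from the lemma.

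**Recursive splitting of sums.** Generating a sum first and refining it by bisection goes back to Lévy's construction of Brownian motion. Algorithmic versions appear in Gilbert et al. (2002), Goldreich et al. (2010) and, for multinomial counts, Biswas et al. (2020). Meng et al. (2021, Theorems 2 and 3) show that splitting into independent halves yields a tree with i.i.d. leaves. The use of independent halves to drive an induction belongs to this line of work. We apply the induction to the stopped procedure itself, which avoids constructing the tree and separately verifying a search on it.

## B Proof of Theorem 3.1

**Lemma B.1 (Independent children).** *Let $\ell,r\ge0$. The split of a flow of size $\ell+r$ is well defined, and its children are flows of sizes $\ell$ and $r$. If the parent has law $q_{\ell+r}$, the children $F^L$ and $F^R$ are independent, with laws $q_\ell$ and $q_r$.*

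*Proof.* Let $f$ be the parent. If the rows of the left child $x$ drawn so far are bounded by those of $f$, the next inflow of $x$ is at most that of $f$, which is the size of the population being sampled. The next draw is therefore possible, and it gives $x_v\le f_v$. Thus $x\le f$ is a flow of size $\ell$, and by linearity $f-x$ is a flow of size $r$.

For a count vector $b$, put $|b|=\sum_i b_i$, $M(b)=|b|!/\prod_i b_i!$ and $p^b=\prod_i p_i^{b_i}$, with $0^0=1$. The probability of $b$ under $\operatorname{Multinomial}(|b|,p)$ is $M(b)p^b$. Its probability under $\operatorname{MHG}(b+c,|b|)$ is

$$
\frac{\prod_i\binom{b_i+c_i}{b_i}}{\binom{|b|+|c|}{|b|}}=\frac{M(b)M(c)}{M(b+c)}.
$$

Both samplers proceed row by row, and in a flow each inflow equals the row sum. Multiplying the probabilities of the successive draws gives

$$
q_n(f)=\prod_v M(f_v)\,p_v^{f_v}\tag{2}
$$

for every flow $f$ of size $n$, and

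$$
\mathbb P\bigl(\text{splitting }x+y\text{ gives }(x,y)\bigr)=\prod_v\frac{M(x_v)M(y_v)}{M(x_v+y_v)}\tag{3}
$$

for all flows $x,y$ of sizes $\ell,r$. The only possible parent of $(x,y)$ is $x+y$, so

$$
\mathbb P(F^L=x,\,F^R=y)=\prod_v M(x_v+y_v)\,p_v^{x_v+y_v}\,\frac{M(x_v)M(y_v)}{M(x_v+y_v)}=q_\ell(x)\,q_r(y).\qquad\square
$$

*Proof of Theorem 3.1.* For $m=0$ both flows are zero. For $m=1$, the forward sampler draws one initial state, one action at that state, one next state, and so on, leaving all other rows zero. Hence $q_1$ is the law of the flow of one episode. A parent is the sum of its children, so Lemma B.1 gives the convolution identity $q_m=q_{m-1}*q_1$. Therefore $q_m=q_1^{*m}$, which is the law of $G_m$. $\square$

## C Proof of Theorem 3.2

*Proof.* By Theorem 3.1 and Lemma B.1, the pair $(F^L,F^R)$ has law $q_\ell\otimes q_{m-\ell}$. So does $(G_\ell,G_m-G_\ell)$, by Theorem 3.1 and the independence of the episodes. The two pairs therefore have the same conditional law given their sum, and each sums to $G_m$. $\square$

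## D Proof of Theorem 3.3

*Proof.* Fix $Z$ and write $g(x)$ for $g(Z,x)$. Call a flow *attainable* if some $G_j$, $j\ge0$, equals it with positive probability. By Theorem 3.1, a flow with law $q_n$ is almost surely attainable. Concatenating episode sequences shows that sums of attainable flows are attainable and, by prefix monotonicity, that

$$
g(x)\le g(x+y)\qquad\text{for attainable }x\ne0\text{ and }y.\tag{4}
$$

**Law of the output.** Let $\mathsf{Seq}_m(u)$ be the procedure that starts from $u$ and adds the flows of fresh episodes one at a time, evaluating $g$ on the total after each addition. It stops when $g=1$ or after $m$ additions, and returns the last value of $g$ together with the total. Thus $\mathsf{Seq}_m(0)$ returns $(\mathbb I\{\tau\le m\},G_{\tau\wedge m})$. We show by induction on $m$ that the outputs satisfy

$$
\mathsf{Fast}_m(u)\overset d=\mathsf{Seq}_m(u)\qquad\text{for every attainable }u.\tag{5}
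$$

For $m=1$, both procedures return $(g(u+F),u+F)$ with $F\sim q_1$.

Let $m\ge2$, $\ell=\lfloor m/2\rfloor$ and $r=\lceil m/2\rceil$. In $\mathsf{Fast}_m(u)$, split the candidate $F_m$ into $(F^L,F^R)$ immediately after step 1, and use this split for the first pass of the loop if the loop is reached. This does not change the law of the output. By Lemma B.1, $F^L\sim q_\ell$ and $F^R\sim q_r$ are independent. They can therefore serve as the candidates of the two calls in the following procedure:

> $(*)$ Run $\mathsf{Fast}_\ell(u)$. If it returns $(1,w)$, return $(1,w)$. If it returns $(0,w)$, run $\mathsf{Fast}_r(w)$ with independent randomness and return its output.

With these candidates, compare $\mathsf{Fast}_m(u)$ and $(*)$.

- If $g(u+F^L)=1$, then $g(u+F_m)=1$ by (4). One pass of the loop brings $\mathsf{Fast}_m(u)$ to the state $(u,F^L,\ell)$. This is the state in which the first call of $(*)$ reaches step 4.
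- If $g(u+F^L)=0$ and $g(u+F_m)=1$, one pass brings $\mathsf{Fast}_m(u)$ to the state $(u+F^L,F^R,r)$. This is the state in which the second call of $(*)$ reaches step 4.
- If $g(u+F^L)=g(u+F_m)=0$, both procedures return $(0,u+F_m)$.

Using the same fresh randomness for all later splits makes the two outputs equal in every case. By the induction hypothesis, replacing the calls in $(*)$ by $\mathsf{Seq}_\ell(u)$ and $\mathsf{Seq}_r(w)$ preserves the law of its output. The resulting procedure runs up to $\ell$ episodes and, if the trigger has not fired, up to $r$ more. This is $\mathsf{Seq}_m(u)$, which proves (5). The case $u=0$ is the first assertion of the theorem.

**Number of splits.** If $1<n\le2^d$, one pass of the loop leaves $n\le2^{d-1}$. Hence there are at most $\lceil\log_2m\rceil$ passes, each with one split.

**Successive boundaries.** Compare repeated use of Algorithm 1 with the run that follows the same rules but calls $\mathsf{Seq}$ in place of $\mathsf{Fast}$. Under the boundary compatibility condition, the latter run is conventional simulation. In both runs, the earlier outputs determine the arguments $(Z,m,u)$ of the next call in the same way, $u$ is almost surely attainable under $\pi(Z)$, and the call uses fresh randomness. By (5), the next output has the same conditional law in both runs given the earlier outputs. The two sequences of outputs therefore have the same joint law, and so do the post-boundary learner states, which are functions of them. $\square$
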